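# Lebesgue differentiation and nearest neighbor regression in infinite dimensions after a change of norm

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random element of a separable Banach space, with law $\mu$. In infinite dimensions, averages over small balls may fail to converge almost everywhere, and so may nearest neighbor estimates. We ask whether a change of norm, depending on $\mu$ but not on the function being averaged, repairs this. If $X$ has a separating sequence of linear coordinates whose finite-dimensional distributions have densities, then Lebesgue's differentiation theorem holds for every $L^p(\mu)$, $p>1$, in a weaker Hilbertian norm. If $\mu$ is centered Gaussian, it also holds for $L^2(\mu)$ in a *stronger* norm, defined on a subspace of full measure. For a suitable Gaussian measure on $c_0$, the density theorem fails in the supremum norm and holds in a $(1+\epsilon)$-equivalent norm. On the other hand, every infinite-dimensional separable Banach space carries a measure for which no continuous norm works. In the two positive cases we deduce almost everywhere convergence of nearest neighbor regression estimates under moment conditions on the response, and Bayes risk consistency of the corresponding rules.

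*Key words and phrases.* Differentiation of measures, Gaussian measure, functional data, nearest neighbor estimate, maximal inequality.

## 1. Introduction.

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $Y$ is real and integrable and $X$ has law $\mu$ on a separable Banach space $(E,\|\cdot\|)$. Choose a norm and order the sample by distance from $x$, the lower index coming first in a tie. The *nearest neighbor estimate* of $m(x)=\mathbf E(Y\mid X=x)$ is

$$m_n(x)=k^{-1}\sum_{i=1}^k Y_{(i)},\qquad\text{where } k=k_n\to\infty,\quad k/n\to0. \tag{1.1}$$

For $E=R^d$, Devroye (1981) proved that $\mathbf E|m_n(x)-m(x)|^p\to0$ at almost every $x$ as soon as $\mathbf E|Y|^p<\infty$, $p\ge1$, whatever $\mu$ may be. Geometry enters his proof through the differentiation theorem for arbitrary measures. Write $\langle f\rangle_A=\mu(A)^{-1}\int_Af\,d\mu$. We say that a norm with closed balls $B(x,r)$ *differentiates* $L^p(\mu)$ if, for every $f\in L^p(\mu)$,

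$$\lim_{r\to0}\langle|f-f(x)|\rangle_{B(x,r)}=0\qquad\text{for almost all }x\ (\mu). \tag{1.2}$$

The same statement for indicator functions is the *density theorem*.

In infinite dimensions most of what is known is negative. Preiss (1983) showed that a complete separable metric space has the differentiation property for all measures only if its metric is $\sigma$-finite dimensional. The density theorem can fail for Gaussian measures on Hilbert space (Preiss, 1981), even uniformly in the center (Preiss, Riss and Tišer, 2021). The Vitali covering theorem fails there for every infinite-dimensional Gaussian measure (Tišer, 2003).

The principal positive result, and the closest to ours, is due to Tišer (1988). The Hilbert norm differentiates $L^p$, $p>1$, for a Gaussian measure whose covariance eigenvalues satisfy $\lambda_{i+1}\le\lambda_i i^{-\alpha}$ with $\alpha>5/2$.

Cérou and Guyader (2006) connected these questions with the nearest neighbor rule. Pestov (2025) showed that their argument needs the almost everywhere form of (1.2). Györfi, Pestov, Walk and Weiss (2026) give sufficient conditions for regression, and raise the problem of verifying them for functional predictors. For other rules, which are consistent in the integrated sense on all separable metric spaces, see Hanneke, Kontorovich, Sabato and Weiss (2021) and Györfi and Weiss (2021).

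Tišer's theorem assumes that the measure is Gaussian, and that it is very nearly finite dimensional as seen by the norm. We show that differentiation is possible without the first assumption, and also without the second.

(i) Every law with a separating sequence of linear coordinates having joint densities admits a weaker Hilbertian norm that differentiates all $L^p$, $p>1$ (Theorem 2.1). No independence, smoothness or moment condition is needed.

(ii) Every infinite-dimensional centered Gaussian law admits a norm that dominates the given one and differentiates $L^2$. Its small ball probabilities can be made to decrease as fast as we please (Theorem 3.1). Moreover, the density theorem for a Gaussian measure can be gained or lost by a $(1+\epsilon)$-equivalent renorming (Theorem 3.2).

(iii) Some assumption on $\mu$ is needed in (i): there are laws for which the density theorem fails in every continuous norm (Theorem 4.1).

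Our norms depend on $\mu$, though not on $Y$. They are built by recursive choices and are not explicit, and we prove nothing about differentiation of $L^1$. Sections 5 and 6 give the consequences for regression and discrimination.

We use two known maximal inequalities. For a measure $\nu$ on $R^d$, let $f^*(x)$ be the supremum of the $\nu$-averages of $|f|$ over Euclidean balls centered at $x$.

**Lemma 1.1.** (i) *There is $A(d)\ge1$ such that $\nu\{f^*>\lambda\}\le A(d)\lambda^{-1}\int|f|\,d\nu$ for every finite $\nu$. In particular, for $d=1$ and $p>1$, $\|f^*\|_p\le c_p\|f\|_p$ with $c_p$ independent of $\nu$.*

(ii) *If $\nu$ is Lebesgue measure and $p>1$, then $\|f^*\|_p\le c_p\|f\|_p$ with $c_p$ independent of $d$.*

Part (i) is inequality (2.6) of Devroye (1981), followed by Marcinkiewicz interpolation. Part (ii) is Stein's theorem; see Stein and Strömberg (1983). By a linear change of variables, both hold for the dilates of any ellipsoid with the same constants. Below, $C$ denotes absolute constants and $c_p$ constants depending only on $p$.

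## 2. Differentiation in a weaker norm.

**Theorem 2.1.** *Let $\ell_1,\ell_2,\dots$ be continuous linear functionals that separate the points of $E$. Suppose that $(\ell_1(X),\dots,\ell_N(X))$ has a Lebesgue density for every $N$. Then there are $w_i>0$ such that the norm*
$$a(x)=\Big(\sum_i w_i^2\ell_i(x)^2\Big)^{1/2}$$
*is at most $\|x\|$ and differentiates $L^p(\mu)$ for every $p>1$.*

**Remark 2.1.** The theorem applies to every continuous process on $[0,1]$ whose values at some dense sequence of times have joint densities. It also applies to every random element of a Hilbert space whose coefficients in some orthonormal basis have joint densities.

**Remark 2.2.** The use of Lemma 1.1(ii) with rapidly decreasing weights goes back to Tišer (1988). The stopping time argument in Lemma 2.1 is adapted from the localization principle of Naor and Tao (2010).

We carry out the construction for a probability measure $\mu$ on $R^\infty$ whose first $N$ coordinates have a density $p_N$, for every $N$. Subsets of $R^N$ are identified with cylinders. Put
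$$a_N(u)=\Big(\sum_{i\le N}w_i^2u_i^2\Big)^{1/2},\qquad t_N(u)=\Big(\sum_{i>N}w_i^2u_i^2\Big)^{1/2},\qquad a=t_0,$$
$$C_N(x,s)=\{y:a_N(y-x)\le s\},\qquad B(x,s)=\{y:a(y-x)\le s\}.$$

For $N\ge2$, let $\mathcal Q_N$ be a partition of $R^{N-1}$ into congruent cubes. Let $\bar p_N(z,t)$ be the mean of $p_N(\cdot,t)$ over the cube containing $z$, and let $\nu_N$ have density $\bar p_N$. Take the cubes so small that
$$\int|p_N-\bar p_N|\le\epsilon_N=(2^NA(N))^{-N}.$$
Outside $H_N=\{\bar p_N/2\le p_N\le2\bar p_N\}$, both densities are at most $2|p_N-\bar p_N|$. Hence
$$\mu(H_N^c)\le2\epsilon_N,\qquad\nu_N(H_N^c)\le2\epsilon_N. \tag{2.1}$$

Start from $s_0=1$ and the trivial partition $\mathcal G_0$. Step $N=1,2,\dots$ has three parts.

(a) Choose $w_N\in(0,1]$ so small that $\mu\{w_N|y_N|>2^{-N}\eta_n\}\le2^{-N}\beta_n$ for $1\le n<N$. The positive numbers $\eta_n,\beta_n$ come from part (c) of earlier steps.

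(b) Let $D_N$ be the set of $x$ for which $C_N(x,2s_N)$ lies in one cube of $\mathcal Q_{N+1}$ and in one cell of $\mathcal G_{N-1}$. Choose $0<s_N\le s_{N-1}/2$ so small that $\mu(D_N)\ge1-2^{-N}$. This is possible because boundaries of cubes are null sets.

(c) Choose a compact subset $K_N$ of the support of the $N$th marginal, with $\mu(K_N)\ge1-2^{-N}$. The function $\mu(C_N(x,s))$ is continuous and positive on $K_N\times(0,\infty)$. So there is $\eta_N\in(0,s_N/2)$ with
$$\mu(C_N(x,s+\eta_N))\le2\mu(C_N(x,s-\eta_N)),\qquad x\in K_N,\quad s_N\le s\le s_{N-1}. \tag{2.2}$$
Let $\beta_N$ be the smaller of $2^{-N}$ and $\frac14\min_{K_N}\mu(C_N(x,s_N))$. Let $\mathcal G_N$ be a partition of $R^N$ into dyadic cubes of $a_N$-diameter at most $\eta_N$ that refines $\mathcal G_{N-1}$.

Each of $w_N$ and $s_N$ may be taken as small as we wish when its turn comes. Part (a) gives
$$\mu\{t_N>\eta_N/2\}\le\beta_N\le2^{-N}. \tag{2.3}$$

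For $N\ge2$, let $G_N\subset R^N$ consist of those $x\in D_{N-1}\cap K_N\cap H_N$ for which
$$\nu_N(C_N(x,s)\setminus H_N)\le\tfrac12\nu_N(C_N(x,s))\qquad\text{for all }s>0. \tag{2.4}$$
By Lemma 1.1(i) and (2.1), the set where (2.4) fails has $\nu_N$-measure at most $4A(N)\epsilon_N$, hence $\mu$-measure at most $5A(N)\epsilon_N$. Thus $\sum_N\mu(G_N^c)<\infty$. Define
$$\mathcal M_nf(x)=\max_{2\le N\le n}I_{G_N}(x)\sup_{s_N\le s\le s_{N-1}}\langle|f|\rangle_{C_N(x,s)},\qquad\mathcal Mf=\sup_n\mathcal M_nf.$$
Note that $\mathcal M_nf$ depends only on the first $n$ coordinates.

**Lemma 2.1.** *For $p>1$ and $\lambda>0$, $\ \mu\{\mathcal Mf>\lambda\}\le c_p\|f\|_p/\lambda$.*

**Proof of Lemma 2.1.** For a function $h\ge0$ on $R^N$ put
$$T_Nh(x)=I_{G_N}(x)\sup_{0<s\le2s_{N-1}}\langle hI_{H_N}\rangle_{C_N(x,s)}.$$
We first show that, uniformly in $N$,
$$\|T_Nh\|_p\le c_p\|h\|_p. \tag{2.5}$$

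We may assume that $h$ vanishes off $H_N$. Let $x=(z,t)\in G_N$ and $s\le2s_{N-1}$. By (2.4) and the definition of $H_N$, the $\mu$-average of $h$ over $C_N(x,s)$ is at most 8 times its $\nu_N$-average.

Since $x\in D_{N-1}$, this set lies in $Q\times R$ for some $Q\in\mathcal Q_N$. There $\nu_N$ is the product of Lebesgue measure and a finite measure $\nu_Q$ on the line. The section of $C_N(x,s)$ at height $t'$ is an $a_{N-1}$-ball centered at $z$, whose volume $v(t')$ is a nonincreasing function of $|t'-t|$. Let $h_Q(\cdot,t')$ be the Lebesgue maximal function of $I_Qh(\cdot,t')$ over $a_{N-1}$-balls. The $\nu_N$-average of $h$ is then at most
$$\int h_Q(z,t')v(t')\,\nu_Q(dt')\Big/\int v(t')\,\nu_Q(dt').$$
The function $v$ is a mixture of indicators of intervals centered at $t$. So this ratio is bounded by the one-dimensional $\nu_Q$-maximal function of $h_Q(z,\cdot)$ at $t$.

Apply Lemma 1.1(i) in $t$ and Lemma 1.1(ii) in $z$, and sum the $p$th powers over $Q$. This gives (2.5) in $L^p(\nu_N)$. Both $h$ and $T_Nh$ vanish off $H_N$, so (2.5) holds in $L^p(\mu)$ too.

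Now let $f\ge0$, and let $g_N$ be its conditional expectation given $\mathcal G_N$. The cells of $\mathcal G_N$ that meet $C_N(x,s)$ lie in $C_N(x,s+\eta_N)$. For $x\in G_N$ and $s_N\le s\le s_{N-1}$, (2.2) therefore gives
$$\langle f\rangle_{C_N(x,s)}\le2\langle g_N\rangle_{C_N(x,s+\eta_N)}\le2T_Ng_N(x)+2(g_NI_{H_N^c})^*(x). \tag{2.6}$$
The star refers to $a_N$-balls and the $N$th marginal of $\mu$. By Lemma 1.1(i), Hölder's inequality and (2.1),
$$\sum_N\mu\{(g_NI_{H_N^c})^*>\lambda\}\le\frac{\|f\|_p}{\lambda}\sum_NA(N)(2\epsilon_N)^{1-1/p}\le c_p\frac{\|f\|_p}{\lambda}. \tag{2.7}$$

Let $\tau=\inf\{N\ge0:g_N>\lambda\}$. Doob's inequality gives $\mu\{\tau<\infty\}\le\|f\|_p/\lambda$. Suppose that $\tau(x)=\infty$ and $x\in G_N$. The averages defining $T_N$ at $x$ stay inside the $\mathcal G_{N-2}$-cell of $x$, and $\tau>N-2$ throughout that cell. Hence
$$T_Ng_N(x)\le\lambda+T_Nh_N(x),\qquad h_N=g_NI_{\{N-1\le\tau\le N\}}.$$
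Jensen's inequality gives $\sum_N\|h_N\|_p^p\le2\|f\|_p^p$. By (2.5),
$$\sum_N\mu\{T_Nh_N>\lambda\}\le c_p(\|f\|_p/\lambda)^p.$$
With (2.6) and (2.7), this shows that $\mu\{\mathcal Mf>6\lambda\}\le c_p\|f\|_p/\lambda$ when $\|f\|_p\le\lambda$. The other case is trivial. ∎

**Lemma 2.2.** *For almost every $x$ there are finite $N_0(x)$ and $c(x)$ such that, for every integrable $f$,*
$$\limsup_{s\to0}\langle|f|\rangle_{B(x,s)}\le4\mathcal Mf(x), \tag{2.8}$$
$$\sup_{s_n\le s\le\infty}\langle|f|\rangle_{C_n(x,s)}\le4\mathcal M_nf(x)+c(x)\|f\|_1,\qquad n>N_0(x). \tag{2.9}$$

**Proof of Lemma 2.2.** By the Borel–Cantelli lemma, $x\in G_N$ and $t_N(x)\le\eta_N/2$ for all $N\ge N_0(x)$. For such $N$ and $s_N\le s\le s_{N-1}$, the ball $B(x,s)$ contains $C_N(x,s-\eta_N)\setminus\{t_N>\eta_N/2\}$. By (2.2) and (2.3),
$$\mu(B(x,s))\ge\tfrac12\mu(C_N(x,s))-\beta_N\ge\tfrac14\mu(C_N(x,s))>0.$$
Also $B(x,s)\subset C_n(x,s)\subset C_N(x,s)$ for $n\ge N$. This proves (2.8), and (2.9) for $s\le s_{N_0}$. For larger $s$ take $c(x)=1/\mu(B(x,s_{N_0}))$. ∎

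**Proof of Theorem 2.1.** Identify $x$ with $(\ell_i(x))_i$. These coordinates generate the Borel sets of $E$. Make the construction with $w_N\|\ell_N\|\le2^{-N}$, so that $a\le\|\cdot\|$.

Bounded uniformly continuous functions $\phi$ of finitely many coordinates are dense in $L^p(\mu)$, and they satisfy (1.2). By (2.8),
$$\limsup_{s\to0}\langle|f-f(x)|\rangle_{B(x,s)}\le4\mathcal M(f-\phi)(x)+|f(x)-\phi(x)|.$$
By Lemma 2.1, the right side tends to 0 in measure as $\phi\to f$ in $L^p$. So the left side vanishes almost everywhere. ∎

## 3. Differentiation in a stronger norm.

**Theorem 3.1.** *Let $\mu$ be a centered Gaussian measure on $E$ with infinite-dimensional support, and let $\psi$ be positive and nondecreasing on $(0,1/2]$. There is a separable Banach space $F\subset E$, with $\mu(F)=1$ and norm $\|\cdot\|_*\ge\|\cdot\|$, such that*

(i) *$\|\cdot\|_*$ differentiates $L^2(\mu)$;*

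(ii) *$\mu\{\|x\|_*\le r\}\le\psi(r)$ for $0<r\le1/2$.*

**Theorem 3.2.** *For every $\epsilon>0$ there are a centered Gaussian measure on $c_0$ and a norm with $\|\cdot\|_\infty\le\|\cdot\|_*\le(1+\epsilon)\|\cdot\|_\infty$, such that $\|\cdot\|_*$ differentiates $L^2$ while the density theorem fails for $\|\cdot\|_\infty$.*

**Remark 3.1.** For Wiener measure, Theorem 3.1 gives a differentiating norm that dominates any prescribed Hölder norm of exponent below $1/2$. By part (ii), no lower bound on small ball probabilities is necessary for the density theorem. By Theorem 3.2, no criterion that is invariant under equivalent renorming can characterize the Gaussian measures on Banach spaces that satisfy it.

**Remark 3.2.** The idea is to add to the weak norm $a$ a weighted maximum over very long blocks of coordinates. Over a range of radii of fixed relative length, the constraint on a block is very unlikely to be met, yet averaging under it is close in $L^2$ to unconstrained averaging. Because the constraint is so costly, a typical point of a ball spends almost the whole radius on it, which leaves $a$ tiny. This fixes the coordinates of the earlier blocks before their own constraints can distort the average.

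Let $\gamma$ be the law on $R^\infty$ of independent standard normal variables $\xi_i$. Averages in this section are taken with respect to $\gamma$. Let $h_i$ be vectors of a Banach space, possibly zero, such that $\sum\xi_ih_i$ converges a.s. Put $e_N(u)=\|\sum_{i>N}u_ih_i\|$ and $e=e_0$. Our norm is
$$\|u\|_*=a(u)+\max\{b(u),e(u)\},\qquad b(u)=\sup_i\sigma_i|u_i|, \tag{3.1}$$
with $a$ as in Section 2 and weights $\sigma_i$ chosen below.

We begin with one block. Let
$$\pi(x,T)=P(|\xi_1-x|>T),\qquad\pi(T)=\mathbf E\,\pi(\xi_3,T),\qquad\chi(T)^2=\mathbf E\,\pi(\xi_3,T)^2.$$
Then $\pi(T)\le e^{-T^2/4}$. If both $|\xi_1-\xi_3|$ and $|\xi_2-\xi_3|$ exceed $T$, then $|\xi_1+\xi_2-2\xi_3|$ or $|\xi_1-\xi_2|$ exceeds $2T$. Hence $\chi(T)^2\le2e^{-T^2/3}$. With $T(M)=(3.9\log M)^{1/2}$, we obtain
$$\pi(T)\le M^{-39/40},\qquad M\chi(T)^2\le2M^{-3/10},\qquad T\ge T(M). \tag{3.2}$$

For a finite set $I$ of coordinates, let $E_I$ integrate out the coordinates in $I$. Let $S_{I,T}f(x)$ be the average of $f$ over these coordinates conditioned on $\max_{i\in I}|y_i-x_i|\le T$. In both cases the other coordinates are held fixed.

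**Lemma 3.1.** *Let $|I|\le M$, where $M$ exceeds an absolute constant $M_0\ge3$. There is a set $\Omega_I$, depending only on the coordinates in $I$, with $\gamma(\Omega_I^c)\le CM^{-1/4}$ and the following property. For each nonnegative $f\in L^2(\gamma)$ there is a function $R_If\ge0$ such that $\|R_If\|_2\le CM^{-1/8}\|f\|_2$ and*
$$S_{I,T}f\le4(E_If+R_If)\quad\text{on }\Omega_I,\qquad\text{for all }T\ge T(M).$$

**Proof of Lemma 3.1.** On $L^2$ of the standard normal law, let $K_T$ be the self-adjoint operator with kernel $I_{\{|x-y|\le T\}}$. Then $K_T=P-D$, where $P$ is the projection onto constants, $\|D1\|_2=\chi(T)$, and $D$ has Hilbert–Schmidt norm $\pi(T)^{1/2}$. So $K_T$ has one eigenvalue $\lambda(T)\in[1-\pi(T),1]$, and all its other eigenvalues have modulus at most $\pi(T)^{1/2}\le1/2$.

Let $v$ be a unit eigenvector for $\lambda(T)$. Since $\|K_T1-1\|_2=\chi(T)$, the component of $1$ orthogonal to $v$ has norm at most $2\chi(T)$. With $n=|I|$, it follows that $\langle v^{\otimes n},1\rangle^2\ge1-4n\chi(T)^2$. The projections onto $v^{\otimes n}$ and onto $1$ thus differ by at most $2n^{1/2}\chi(T)$ in norm. By (3.2),
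$$\|\lambda(T)^{-n}K_T^{\otimes n}-E_I\|\le\pi(T)^{1/2}/\lambda(T)+2n^{1/2}\chi(T)\le CM^{-3/20}. \tag{3.3}$$

The function $\lambda(T)$ is continuous and nondecreasing, $\lambda(\infty)=1$, and $\lambda(T(M))^n\ge\exp(-2M^{1/40})$. We can therefore choose $T(M)=T_0<\dots<T_l=\infty$ with $l\le CM^{1/40}$ and $\lambda(T_{i+1})^n\le2\lambda(T_i)^n$. Let $R_i$ be the operator in (3.3) for $T=T_i$, and put
$$\Omega_I=\{R_i1\ge-1/2\text{ for all }i\},\qquad R_If=\Big(\sum_i|R_if|^2\Big)^{1/2}.$$
The two size bounds follow from (3.3) and Chebyshev's inequality, since $1/40-3/10<-1/4$. On $\Omega_I$, for $T_i\le T\le T_{i+1}$,
$$S_{I,T}f\le K_{T_{i+1}}^{\otimes n}f\big/K_{T_i}^{\otimes n}1\le4(E_If+|R_{i+1}f|).\qquad∎$$

We now choose the parameters. Put $\kappa=(39/40)^{1/6}$ and $r_j=\kappa^j$, and fix an integer $L$ with $2\kappa^L\le\kappa^2$. Run the construction of Section 2 for $\gamma$, taking each $s_N$ so small that also

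$$\sqrt{s_N}\le(1-\kappa)r_{N+2}, \tag{3.4}$$
$$a_N(u)\le\sqrt{s_N}\quad\text{implies}\quad\sum_{i\le N}(1+\|h_i\|)|u_i|\le r_{N+3}/2, \tag{3.5}$$
$$\gamma(C_N(x,s_N))\ge2^{-1/(4\sqrt{s_N})}\quad\text{whenever }\max_{i\le N}|x_i|\le N. \tag{3.6}$$

Condition (3.6) can be met because, for fixed $N$, its left side is at least a constant times $s_N^N$.

Along the way we form blocks $I_j=(n_{j-1},n_j]$ of length $M_j$, with $n_0=0$. After step $n_{j-1}$, choose $M_j\ge2M_{j-1}$ so large that

$$\Lambda_j=M_j\,\pi(2\kappa\sqrt{\log M_j})\ge j/s_{n_{j-1}}, \tag{3.7}$$
$$\gamma\{\sup\nolimits_{N\ge n_j}e_N>r_{j+3}/4\}\le2^{-j}. \tag{3.8}$$

Every sufficiently large $M_j$ will do, since $\Lambda_j=M_j^{1-\kappa^2+o(1)}$ and $e_N\to0$ a.s. Set
$$\sigma_i=r_{j-1}\big/\big(2\sqrt{\log M_j}\big),\qquad i\in I_j.$$
Then $\sigma_i\le1$, and $r_{j+2}/\sigma_i=T(M_j)$ for $i\in I_j$.

Let $A_j$ be the set of $y$ such that, for all $j'\ge j$, $N\ge n_{j'-1}$ and $i\in I_{j'}$,
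$$t_N(y)\le s_N/2,\qquad e_N(y)\le r_{j'+2}/4,\qquad\sigma_i|y_i|\le r_{j'-1}. \tag{3.9}$$
The sets $A_j$ increase. Their measures tend to 1 by (2.3), (3.8) and the bound $P(\max_{I_j}|\xi_i|>2\sqrt{\log M_j})\le1/M_j$. In particular, almost every $y$ is the $\|\cdot\|_*$-limit of its finite truncations. Thus $\gamma$ lives on a separable normed space, and all balls $B_*(x,r)$ have positive measure for almost every $x$.

Divide each $I_j$ into at most $2M_j^{1/20}$ consecutive *groups* of length at most $M_j^{19/20}$. Let $\Gamma$ be the set of right endpoints of groups. For $N\in\Gamma$, let $J=J(N)$ be the index with $N\in I_J$, and define
$$b_N(u)=\max_{N<i\le n_{J+L}}\sigma_i|u_i|,\qquad\rho(\alpha)=\max\{r_{J+2},\,r-(\alpha-s_N)_+\},$$
$$V_N(x,r)=\{y:b_N(y-x)\le\rho(a_N(y-x))\}.$$
Since $\rho(\alpha)\ge r-\alpha$, we have $B_*(x,r)\subset V_N(x,r)$. The next lemma bounds averages over $V_N$. The one after it shows that some $V_N$ has measure comparable to that of the ball.

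**Lemma 3.2.** *For every $f\in L^2(\gamma)$ and almost every $x$,*
$$\limsup_{N\in\Gamma}\ \sup_{r>0}\ \langle|f|\rangle_{V_N(x,r)}\le C\{\mathcal Mf(x)+c(x)\|f\|_2\}.$$

**Proof of Lemma 3.2.** Let $f\ge0$, and let $f_N$ be its conditional expectation given the first $N$ coordinates. For $N\in\Gamma$, consider the segments $(N,n_J],I_{J+1},\dots,I_{J+L}$. To each nonempty one apply Lemma 3.1, with $M$ the length of its block. Since $\sum_jM_j^{1/20-1/4}<\infty$, almost every $x$ lies in all the resulting sets $\Omega_I$ once $N$ is large.

Integrate out the coordinates beyond $n_{J+L}$. Then pass through the segments one at a time, replacing the current function $g$ by $4(E_Ig+R_Ig)$. The result is at most $4^{L+1}f_N+\Delta_N$, where
$$\Delta_N\ge0,\qquad\|\Delta_N\|_2\le CM_J^{-1/8}\|f\|_2.$$
The operators $S_{I,T}$ are positive and act on disjoint sets of coordinates. So for every $\rho\ge r_{J+2}$, the average of $f$ over $\{b_N(y-x)\le\rho\}$, with $y_1,\dots,y_N$ fixed, is at most
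$$4^{L+1}f_N(y)+\Delta_N^x(y),\qquad\Delta_N^x(y)=\Delta_N(y_1,\dots,y_N,x_{N+1},x_{N+2},\dots).$$

The measure of the section of $V_N(x,r)$ above $(y_1,\dots,y_N)$ is a nonincreasing function of $a_N(y-x)$, constant on $[0,s_N]$. It is therefore a mixture of indicators of the sets $C_N(x,s)$, $s_N\le s\le\infty$. By (2.9), and because $\mathcal M_Nf_N=\mathcal M_Nf$,
$$\sup_r\langle f\rangle_{V_N(x,r)}\le4^{L+1}\{4\mathcal Mf(x)+c(x)\|f\|_1\}+4\mathcal M_N\Delta_N^x(x)+c(x)\|\Delta_N^x\|_1.$$

Apply Lemma 2.1 with $x_{N+1},x_{N+2},\dots$ fixed, and then integrate over these variables. This gives
$$\gamma\{x:\mathcal M_N\Delta_N^x(x)+\|\Delta_N^x\|_1>\lambda\}\le C\|\Delta_N\|_2/\lambda.$$
Finally, $\sum_{N\in\Gamma}\|\Delta_N\|_2\le C\|f\|_2\sum_jM_j^{1/20-1/8}<\infty$. By the Borel–Cantelli lemma, the two terms involving $\Delta_N$ tend to 0 almost everywhere. ∎

**Lemma 3.3.** *For almost every $x$ and all sufficiently small $r$, there is $N=N(x,r)\in\Gamma$ with*
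$$\gamma(V_N(x,r))\le6\gamma(B_*(x,r)),$$
*and $N(x,r)\to\infty$ as $r\to0$.*

**Proof of Lemma 3.3.** For almost every $x$, the following hold for all large $j$, all $N\in\Gamma\cap I_j$ and all groups $I\subset I_j$:

$$x\in A_j,\qquad\sup_r\langle I_{A_j^c}\rangle_{V_N(x,r)}\le\tfrac14, \tag{3.10}$$
$$\sum_{i\in I}\pi(x_i,T(M_j))\le\tfrac14,\qquad\sum_{i\in I_j}\pi(x_i,2\kappa\sqrt{\log M_j})\ge\Lambda_j-1. \tag{3.11}$$

To get (3.10), apply Lemma 3.2 to the indicator of $A_{j_0}^c$, which dominates that of $A_j^c$ for $j\ge j_0$. By Lemma 2.1, the resulting bound tends to 0 in measure as $j_0\to\infty$.

For (3.11), use (3.2). The sums on the left have means at most $M_j^{-1/40}$, and their variances add up to at most $2M_j^{-3/10}$. The sum on the right has mean $\Lambda_j$ and variance at most $2M_j^{-3/10}$. Chebyshev's inequality and the Borel–Cantelli lemma now apply. We may also assume that $\max_{i\le d}|x_i|\le d$ for all large $d$.

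Fix such an $x$ and write $G(r)=\gamma(B_*(x,r))>0$. Gaussian measures are log-concave (Borell, 1974), so $\log G$ is concave. Let $r_{j+1}<r\le r_j$, with $j$ large.

*Choice of $N$.* The constraint on the block $I_j$ and (3.11) give $G(r)\le\exp(1-\Lambda_j)$. Fix $R\ge3$ with $G(R)\ge1/2$. If $G(r+2s_{n_{j-1}})\le2G(r)$, concavity would give
$$\Lambda_j-2\le\log G(R)-\log G(r)\le R/s_{n_{j-1}},$$
which contradicts (3.7) for large $j$.

Let $N$ be the smallest element of $\Gamma$ beyond $n_{j-1}$ with $G(r+2s_N)\le2G(r)$. It exists because $G$ is right continuous. Let $d$ be its predecessor in $\Gamma$. By minimality, or by the preceding argument if $d=n_{j-1}$, we have $G(r+2s_d)>2G(r)$. Concavity and (3.6) now give
$$G(r-\sqrt{s_d}/2)\le2^{-1/(4\sqrt{s_d})}G(r)\le\gamma(C_d(x,s_d))\,G(r). \tag{3.12}$$

Write $J=J(N)$, $\rho_0=r_{J+2}$, $V=V_N(x,r)$ and $u=y-x$. We have $J\ge j$ and $d\ge n_{J-1}\ge J-1$. With (3.4), this yields
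$$r_{d+3}\le\rho_0\le r-\sqrt{s_d}. \tag{3.13}$$

*The constraints omitted from $V$.* Let $W$ be the set of $y$ such that
$$t_d(u)\le s_d,\qquad t_N(u)\le s_N,\qquad e_d(u)\le\rho_0/2,$$
$$\sigma_i|u_i|\le\rho_0\quad\text{for }d<i\le N\text{ and for }i>n_{J+L}.$$
This set depends only on the coordinates beyond $d$. By (3.9) and the choice of $L$, every $y\in A_J$ satisfies all these conditions, except possibly those for $d<i\le N$.

For such an $i$, each nonempty section of $V$ in the $i$th coordinate is an interval centered at $x_i$, possibly the whole line. The conditional probability of $\sigma_i|u_i|>\rho_0$ given $V$ is therefore at most $\pi(x_i,T(M_J))$. By (3.10) and (3.11),
$$\gamma(V)\le2\gamma(V\cap W). \tag{3.14}$$
Also, (3.5) and (3.13) show that
$$\|u\|_*\le a(u)+\max\{b_N(u),\rho_0\}\qquad\text{if }y\in W\text{ and }a_d(u)\le\sqrt{s_d}. \tag{3.15}$$

*The part of $V\cap W$ where $a_N(u)\le\sqrt{s_d}$.* Here $a(u)\le a_N(u)+s_N$. By (3.13),
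$$\max\{b_N(u),\rho_0\}\le\rho(a_N(u))\le r-a_N(u)+s_N.$$
So (3.15) gives $\|u\|_*\le r+2s_N$. This part has measure at most $G(r+2s_N)\le2G(r)$.

*The part of $V\cap W$ where $a_N(u)>\sqrt{s_d}$.* By (3.13), this part lies in
$$W'=W\cap\{b_N(u)\le r-\sqrt{s_d}+s_d\},$$
which is independent of the first $d$ coordinates. If $y\in W'\cap C_d(x,s_d)$, then $a(u)\le2s_d$. By (3.15), (3.13) and (3.4),
$$\|u\|_*\le r-\sqrt{s_d}+3s_d\le r-\sqrt{s_d}/2.$$
Hence $\gamma(W')\,\gamma(C_d(x,s_d))\le G(r-\sqrt{s_d}/2)$, and (3.12) gives $\gamma(W')\le G(r)$.

Adding the two parts and using (3.14), we get $\gamma(V)\le6G(r)$. Finally, $N>n_{j-1}\to\infty$ as $r\to0$. ∎

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.3 give, for $f\in L^2(\gamma)$ and almost every $x$,
$$\limsup_{r\to0}\langle|f|\rangle_{B_*(x,r)}\le C\{\mathcal Mf(x)+c(x)\|f\|_2\}.$$
The right side tends to 0 in measure as $\|f\|_2\to0$. Since $\|\cdot\|_*\ge a$, the approximation argument in the proof of Theorem 2.1 shows that (3.1) differentiates $L^2(\gamma)$.

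By the series representation of Gaussian measures (Bogachev, 1998, Section 3.5), there are $\ell_i\in E^*$ and $h_i\in E$ with $\ell_i(h_l)=\delta_{il}$, such that the $\ell_i(X)$ are independent standard normal and $X=\sum\ell_i(X)h_i$ a.s. Use these $h_i$ in the construction. Define $\|x\|_*$ on $E$ by (3.1), with $u_i=\ell_i(x)$ and with $\|x\|$ in place of $e(u)$.

This function is lower semicontinuous and dominates $\|x\|$, so the set where it is finite is a Banach space. Let $F$ be the closed span of the $h_i$ in that space. We saw after (3.9) that $\mu(F)=1$. This proves (i).

For (ii), take each $M_j$ so large that also $P(|\xi_1|\le\sqrt{\log M_j})^{M_j}\le\psi(r_j/2)$. For $r_j/2<r\le r_{j-1}/2$, the left side bounds $\mu\{\|x\|_*\le r\}$. ∎

**Proof of Theorem 3.2.** Take $h_i=0$. Each $\sigma_i$ is fixed before $w_i$ is chosen, so we may require $w_i\le\epsilon2^{-i}\sigma_i$. Then $b\le\|\cdot\|_*\le(1+\epsilon)b$. The map $u\mapsto(\sigma_iu_i)_i$ carries $\gamma$ to a Gaussian measure on $c_0$, and carries $b$ to the supremum norm. It remains to show that the density theorem fails for $b$.

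Let $\zeta$ be drawn from the standard normal law conditioned on $[\xi_1-1,\xi_1+1]$. Relative to the normal density $\varphi$, the unconditional law of $\zeta$ has density
$$\int_{y-1}^{y+1}\frac{\varphi(x)}{1-\pi(x,1)}\,dx.$$
This tends to 0 as $|y|\to\infty$, because $1-\pi(x,1)\ge\varphi(|x|-1/2)/2$ for $|x|\ge1$. So there are $t$ and $\alpha$ with $P(|\zeta|>t)<\alpha<P(|\xi_1|>t)$.

Let $S_j$ be the set of $y$ having fewer than $\alpha M_j$ coordinates $i\in I_j$ with $|y_i|>t$. Chebyshev's inequality gives $\gamma(S_j)=O(1/M_j)$.

Now draw $x$ from $\gamma$. Draw $y$ from $\gamma$ conditioned on the $b$-ball around $x$ whose radius is the common value of $\sigma_i$ on $I_j$. That ball is a product of intervals, so the $y_i$, $i\in I_j$, are independent copies of $\zeta$. Hence $P(y\notin S_j)=O(1/M_j)$.

Since $\sum1/M_j<\infty$, the relative measure of $S_j$ in these balls tends to 1 for almost every $x$. For large $j_0$, the set $\bigcup_{j\ge j_0}S_j$ thus has measure below $1/2$ and upper density 1 almost everywhere. ∎

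## 4. A measure for which no continuous norm works.

**Theorem 4.1.** *Every infinite-dimensional separable Banach space $E$ carries a probability measure $\mu$ for which the density theorem fails in every continuous norm on $E$.*

**Remark 4.1.** As in Preiss's counterexample in Hilbert space (see Collins, Kumari and Pestov, 2020), many points will share one neighbor. The additional task is to make this survive every weakening of the norm. We use the theorem of Kottman (1975) that every infinite-dimensional Banach space contains a sequence of unit vectors with all mutual distances greater than 1.

**Proof of Theorem 4.1.** Let $V$ be a subspace of finite dimension $D$. Call a finite set $P\subset V$ *generic* if, for every forest with $D$ edges on the vertex set $P$, the differences along the edges are linearly independent. The relevant determinants are nonzero polynomials in the points, so almost every choice of points is generic.

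By compactness of the unit sphere of $V^*$, a generic set has a *gap* $\eta>0$ with the following property. If $\ell\in V^*$ has norm at least $c>0$, then the graph joining $x,x'\in P$ when $|\ell(x-x')|<c\eta$ contains no forest with $D$ edges. This graph therefore has fewer than $2D$ nonisolated vertices. We also take $\eta$ smaller than all distances between points of $P$.

Fix a unit vector $e$ and a countable dense subset of $E$. List all finite tuples from this subset so that each occurs infinitely often. Write $(v_{j1},\dots,v_{jd_j})$ for the $j$th tuple, and put $v_{j0}=0$.

We construct generic sets $P_j$ with gaps $\eta_j$ in subspaces $V_j\ni e$, such that $|P_j|\ge2^{j+1}\dim V_j$. Start with any such $P_1$ and with $\epsilon_0=1$. Given $P_j$, choose $\epsilon_j>0$ with
$$\epsilon_j(1+\max\nolimits_i\|v_{ji}\|)\le2^{-j}\min(\eta_j,\epsilon_{j-1}).$$
Let $V_{j+1}$ be spanned by $V_j$ and the $j$th tuple. Give each $x\in P_j$ exactly $d_j+1$ families of children, all of the same large size. Family $i$ lies within $2^{-j}\epsilon_j$ of $x+\epsilon_jv_{ji}$. Choose the children distinct, so that together they form a generic set $P_{j+1}\subset V_{j+1}$.

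Let $\mu$ be the law of the limit $x$ of a uniformly random line of descent $(x^{(j)})$. Let $i_j(x)$ be the family chosen at step $j$. Then $x^{(j)}$ is uniform on $P_j$, and $i_j$ is uniform on $\{0,\dots,d_j\}$ and independent of $x^{(j)}$. Moreover,
$$\|x-x^{(j)}\|\le2^{1-j}\eta_j,\qquad\|x-x^{(j)}-\epsilon_jv_{j,i_j(x)}\|\le2^{1-j}\epsilon_j. \tag{4.1}$$
In particular, $x$ determines its line of descent.

Let $|\cdot|$ be a continuous norm, scaled so that $|\cdot|\le\|\cdot\|$, and put $c=|e|$. Choose a functional $\ell$ dominated by $|\cdot|$ with $\ell(e)=c$. By the gap property, all but a fraction $2^{-j}$ of the points of $P_j$ are at $|\cdot|$-distance at least $c\eta_j$ from the rest of $P_j$. For almost every $x$, this is true of $x^{(j)}$ for all large $j$. By (4.1) and $\epsilon_j\le2^{-j}\eta_j$, the inequality $|y-x|\le\epsilon_j$ then forces $y^{(j)}=x^{(j)}$ when $j$ is large.

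Apply Kottman's theorem in the completion of $(E,|\cdot|)$, shrink the vectors slightly, and approximate them from the dense subset. Since each tuple recurs, we find $j(1)<j(2)<\cdots$ such that, for $j=j(n)$,
$$d_j=2^{n+1},\qquad|v_{ji}|<1-2^{2-j},\qquad|v_{ji}-v_{jl}|>1+2^{2-j}\quad(1\le i<l\le d_j).$$

The set $S=\bigcup_n\{i_{j(n)}=0\}$ has measure at most $1/2$. For almost every $x\notin S$ and all large $j=j(n)$, (4.1) shows that the ball $\{|y-x|\le\epsilon_j\}$ coincides, up to a null set, with
$$\{y:\ y^{(j)}=x^{(j)},\ i_j(y)\in\{0,i_j(x)\}\}.$$
At least half of the measure of this set lies in $S$. So $S$ has upper density at least $1/2$ at almost every point of its complement. ∎

## 5. Pointwise and strong consistency.

**Theorem 5.1.** *Let $q\ge1$, and let $m_n$ be the estimate (1.1). Assume one of the following.*

(a) *The law $\mu$ and the norm are as in Theorem 2.1, and $\mathbf E|Y|^{q+\delta}<\infty$ for some $\delta>0$.*

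(b) *The law $\mu$ and the norm are as in Theorem 3.1, and $\mathbf E|Y|^{2q}<\infty$.*

*Then*
$$\mathbf E|m_n(x)-m(x)|^q\to0\qquad\text{for almost all }x\ (\mu). \tag{5.1}$$
*If $Y$ is bounded and $k/\log n\to\infty$, then also $m_n(x)\to m(x)$ a.s. for almost all $x$, and $\int|m_n-m|\,d\mu\to0$ a.s.*

**Remark 5.1.** No regularity of $m$ is assumed, and one norm serves for all responses. Once (1.2) is available, the argument is essentially that of Devroye (1981).

**Proof of Theorem 5.1.** Fix $x$ in the support of $\mu$ for the new norm. Given the distances from $x$, the pairs $(X_i,Y_i)$ are independent, and the law of each depends only on its own distance. For fixed $n$, the law of $m_n(x)$ is therefore unchanged if we generate the distances as quantiles of independent uniform variables $U_i$ and rank by the $U_i$.

Given the $(k+1)$st smallest value $U_{(k+1)}=v$, the selected pairs form an i.i.d. sample from the law of $(X_1,Y_1)$ given $U_1<v$. The law of $X_1$ given $U_1<v$ is a convex combination of $\mu$ conditioned on an open and on a closed ball around $x$. Their common radius tends to 0 with $v$.

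So if an integrable $f$ satisfies (1.2) at $x$, the function
$$\Theta_f(v)=\mathbf E\{|f(X_1)-f(x)|\mid U_1<v\}$$
is bounded and tends to 0 as $v\to0$. For each $v>0$, the probability $P(U_{(k+1)}>v)$ decreases exponentially in $n$. Hence $\mathbf E\,\Theta_f(U_{(k+1)})\to0$.

For an integer $t$, let $Y'=YI_{\{|Y|\le t\}}$, with regression function $m'$ and estimate $m_n'$. Let $g_t(x)=\mathbf E(|Y-Y'|^q\mid X=x)$. Under (a) or (b), both $m'$ and $g_t$ satisfy (1.2) almost everywhere.

Given $U_{(k+1)}$, the estimate $m_n'(x)$ has bias at most $\Theta_{m'}(U_{(k+1)})$ and variance at most $t^2/k$. Being bounded, it converges to $m'(x)$ in $L^q$. The inequalities of Minkowski and Jensen now give
$$\limsup_n\{\mathbf E|m_n(x)-m(x)|^q\}^{1/q}\le2g_t(x)^{1/q}.$$
Since $g_t\downarrow0$ almost everywhere, (5.1) follows.

Suppose that $|Y|\le t$. Given $\epsilon>0$, choose $v$ with $\Theta_m\le\epsilon$ on $(0,v]$. By the inequality of Hoeffding (1963),
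$$P\{|m_n(x)-m(x)|>2\epsilon\}\le2\exp\{-k\epsilon^2/(2t^2)\}+P(U_{(k+1)}>v).$$
This is summable when $k/\log n\to\infty$. The last assertion follows from Fubini's theorem and bounded convergence. ∎

## 6. Discrimination.

Let $Y$ take finitely many values, and classify $x$ by a plurality vote among its $k$ nearest neighbors. Write $L_n$ for the probability of error given the sample, and $L^*$ for the Bayes error.

**Theorem 6.1.** *Let the law $\mu$ and the norm be as in Theorem 2.1 or Theorem 3.1. If $k\to\infty$ and $k/n\to0$, then $L_n\to L^*$ in probability for every conditional distribution of $Y$ given $X$. If also $k/\log n\to\infty$, the convergence is almost sure.*

**Proof of Theorem 6.1.** The excess $L_n-L^*$ is at most twice the sum of the $L^1(\mu)$ errors of the estimated class probabilities; see inequality (5.2) of Devroye (1981). Apply Theorem 5.1 to the indicator of each class, and use bounded convergence. ∎
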